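# The Pickup and Delivery Problem with Split Loads Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated single-vehicle one-to-one pickup and delivery problem in which locations may be revisited and loads may be split, with all numbers encoded in binary. We prove that deciding whether a given cost can be achieved is PSPACE-complete, for both integer and fractional splitting. This holds even if distances are Manhattan distances in the plane and every load fits in the vehicle. Hence, unless NP = PSPACE, no exact mixed-integer linear programming (MILP) formulation can be constructed in polynomial time, whatever variables it uses. It is also PSPACE-hard to decide whether given arc multiplicities can be ordered into a feasible route. Moreover, the problem is NP-complete on one fixed network with 67 locations and 86 origin-destination pairs. On the positive side, suppose that every stop costs η > 0 and no arc costs more than Δ. We show that some optimal solution then has few indirect shipments, and we derive an exact MILP formulation of size polynomial in the input length and Δ/η.

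**Keywords:** pickup and delivery problem • split loads • compact formulation • PSPACE-completeness

## 1. Introduction

We study the single-vehicle one-to-one pickup and delivery problem with split loads (PDPSL). A vehicle of limited capacity must carry several commodities from their origins to their destinations at minimum cost. It may return to a location any number of times, and it may carry a load in several parts.

For loads that cannot be split, Jargalsaikhan, Romeijnders, and Roodbergen (2021) give a compact arc-based formulation. They call that problem the pickup and delivery problem with divisible pickups and deliveries, or (PD)³. Their main obstacle is to ensure that the selected arcs can be ordered into an Euler path that serves all requests, and they overcome it with time-consistency constraints. Their model lists every request separately and needs a separate parallel arc for every traversal.

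It is natural to try to replace these lists by counts, with an integer variable for the number of traversals of an arc and a quantity for the amount carried. This would give a compact formulation for split loads, and for the (PD)³ with groups of identical passengers. We show that this cannot be done unless NP = PSPACE. The reason is that the cargo acts as a memory. A vehicle that must stay full and may not make detours can be forced to carry out an arbitrary polynomial-space computation.

Our contributions are the following. They hold for integer and for fractional splitting, with numbers encoded in binary.

- The PDPSL is PSPACE-complete, even with Manhattan distances in the plane and loads that do not exceed the capacity (Theorem 1). Unless NP = PSPACE, it has no exact MILP formulation that can be constructed in polynomial time (Corollary 1).
- The Euler path question is itself PSPACE-hard when arcs are given with multiplicities (Theorem 2).
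- The PDPSL is NP-complete on one fixed network with 67 nodes and 86 origin-destination pairs (Theorem 3). Only the loads, the capacity, and the cost bound vary.
- If every stop costs η > 0 and no arc costs more than Δ, then there is an exact formulation of size polynomial in the input length and Δ/η (Theorems 4 and 5). The user does not have to choose a limit on the number of visits.

Section 2 reviews related work. Section 3 defines the problem and connects it to automata. Section 4 contains the complexity results, and Section 5 the formulation for stop costs. Section 6 ends with a discussion.

## 2. Literature Review

We distinguish three lines of work: formulations that allow multiple visits, problems with many identical items, and the techniques that we borrow.

Dror and Trudeau (1989) show that splitting is sparse in optimal solutions of the split delivery vehicle routing problem. Nagy et al. (2015) and Bruck and Iori (2017) treat multiple visits when all goods come from or go to the depot. For one-to-one requests, Psaraftis (2011) gives a dynamic program and Jargalsaikhan, Romeijnders, and Roodbergen (2021) a compact formulation. The PDPSL is due to Nowak, Ergun, and White (2008). The integer programming model of Öncan et al. (2011) limits the number of visits and may therefore miss the optimum.

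The closest earlier work is Haddad et al. (2018). They give an instance in which one load almost fills the vehicle, so that a second load is carried in exponentially many parts. They conclude that there is no edge-flow formulation with a strongly polynomial number of variables, and they turn to branch-and-price. Their example does exclude models that need a variable for every visit. However, its optimal route repeats a single cycle, which one general integer variable can count. Long routes alone therefore exclude neither short certificates nor polynomial-size MILPs. Our lower bound applies to every choice of variables.

Indeed, the many-visits traveling salesman problem also has exponentially long routes. Yet it belongs to NP, and it is solvable in polynomial time for a fixed number of cities (Cosmadakis and Papadimitriou 1984). Bin packing is likewise polynomial for a fixed number of item types (Goemans and Rothvoss 2020). The PDPSL with integer splitting is the nonpreemptive dial-a-ride problem with request multiplicities, whose approximability is studied by Gupta et al. (2010) and Zhao and Xiao (2026). To our knowledge, it was not known to be hard for any class beyond NP, or to be hard on a fixed network. Table 1 compares these problems.

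**Table 1.** Complexity with Multiplicities Encoded in Binary

| Problem | In general | Fixed number of nodes or types |
|---|---|---|
| Many-visits traveling salesman | NP-complete | Polynomial |
| Bin packing | NP-complete | Polynomial |
| PDPSL (this paper) | PSPACE-complete | In NP; NP-complete for 67 nodes |

Ho and Ouaknine (2015) prove PSPACE-completeness for a routing problem that asks for an infinite patrol with recurring deadlines. The PDPSL has a finite route and no time constraints.

Our reductions start from theorems of Kozen (1977) and Manders and Adleman (1978). We use the standard flow bound for dial-a-ride (Charikar and Raghavachari 1998). Steering many copies of an automaton by one common word is also the setting of Bertrand et al. (2019). The pigeonhole arguments in Lemma 5 and Theorem 4 adapt one of Eisenbrand and Shmonin (2006).

## 3. Problem Formulation

Let $V$ be a set of $n$ nodes, including a depot $0$. The costs $c_{uv}$, $u\ne v$, are positive integers that satisfy the triangle inequality, and $c_{vv}=0$. Each commodity $k\in K$ has an origin $o_k$, a destination $d_k\neq o_k$, and a positive integer load $q_k$. Commodities with the same origin and destination are merged. The capacity $Q$ is a positive integer. All numbers are encoded in binary.

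A *route* is a sequence $v_0,\dots,v_T$ with $v_0=v_T=0$ and $v_{t-1}\ne v_t$. Its *step* $t$ goes from $v_{t-1}$ to $v_t$, and its cost is the sum of the costs of its steps. A *shipment* of commodity $k$ is a pair $(i,j)$ with $i<j$, $v_i=o_k$, and $v_j=d_k$. It *covers* steps $i+1,\dots,j$. A *loading* assigns an amount $f_{ij}\ge0$ to each shipment, such that

- the amounts of commodity $k$ sum to $q_k$, for every $k$, and
- the amounts that cover any one step sum to at most $Q$.

Under *integer splitting* the amounts must be integers. Under *fractional splitting* they may be real. A *solution* is a route with a loading. The decision problem asks for a solution of cost at most a given number $C$. All statements below apply to both kinds of splitting.

**Remark 1.** With integer splitting, this is the (PD)³ with $q_k$ unit requests from $o_k$ to $d_k$ and unlimited parallel arcs. Some papers require separate depot nodes and a single pickup or delivery per node. Replacing each node by copies at distance zero gives that form and preserves the optimal cost. Our hardness results therefore carry over.

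### 3.1. Itineraries

It is useful to follow one unit of capacity, which we call a seat, along the route.

**Definition 1.** An *itinerary* of a route is a set $I$ of shipments, no two of which cover the same step. We write $\nu_k(I)$ for its number of shipments of commodity $k$. It is *tight* if it covers every step and each of its shipments follows a shortest path.

**Lemma 1.** *A route has a loading if and only if it has itineraries $I_1,\dots,I_m$ and weights $\lambda_i>0$ with*
$$\sum_i\lambda_i=Q,\qquad \sum_i\lambda_i\,\nu(I_i)=q. \tag{1}$$
*Under integer splitting, the weights are required to be integers. Every loading arises in this way, with the amount of a shipment equal to the total weight of the itineraries that contain it.*

**Proof.** Weighted itineraries that satisfy (1) clearly define a loading. Conversely, given a loading, form an acyclic network on $0,\dots,T$. It has an arc with flow $f_{ij}$ for each shipment, and an idle arc $(t-1,t)$ that carries the unused capacity of step $t$. Each cut between $t-1$ and $t$ carries exactly $Q$, so this is a flow of value $Q$ from $0$ to $T$. Decompose it into paths, with integer weights if the flow is integer. □

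**Lemma 2.** *Every solution costs at least*
$$F:=\frac1Q\sum_{k\in K}q_k\,c_{o_kd_k}.$$
*Equality holds if and only if all itineraries in (1) are tight.*

**Proof.** For any itinerary $I$, the route costs at least $\sum_k\nu_k(I)c_{o_kd_k}$, with equality exactly when $I$ is tight. Average these inequalities with weights $\lambda_i/Q$. □

### 3.2. From Automata to Manhattan Instances

In a solution of cost $F$, a seat that is emptied must be refilled at the same node. It thus remembers a state. All seats share one route, which acts as a common input word.

**Definition 2.** A *pattern* consists of states $1,\dots,s$ with root $h=1$, letters $1,\dots,r$, a capacity $Q$, and a set $H$ of transitions $e=(p,a,p')$ with positive integer demands $b_e$. The transition $(p,a,p')$ leads from state $p$ to state $p'$ and reads the letter $a$. We require that the transitions form a strongly connected graph and that $b$ is a circulation on it.

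A *run* is a closed walk that starts and ends at $h$. A *realization* is a finite family of runs that all read the same word. The runs have positive weights that sum to $Q$, and the weighted number of uses of each transition $e$ is $b_e$.

To a pattern we associate a PDPSL instance with capacity $Q$ and Manhattan distances. Its nodes are
$$W_p=(0,\,p-1),\quad S_p=(p,\,0),\quad E_{p,a}=(s+a,\,p),\quad N_p=(p,\,s+1).$$
The node $E_{p,a}$ is present only if some transition leaves $p$ with letter $a$. The depot is $W_1=(0,0)$. Each transition $e=(p,a,p')$ adds $b_e$ to the load of each of the four commodities in the chain
$$W_p\to S_p\to E_{p,a}\to N_{p'}\to W_{p'}. \tag{2}$$

*Lap $a$* starts at the depot and goes once counterclockwise around the rectangle $[0,s+a]\times[0,s+1]$, stopping at every node on its boundary.

**Proposition 1.** *The instance has a fractional solution of cost $F$ if and only if the pattern has a realization. The same holds for integer solutions and realizations with integer weights. If a realization reads $a_1\cdots a_\ell$, then the route can be taken to be laps $a_1,\dots,a_\ell$.*

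**Proof.** Given a realization, drive these laps. Consider a run through the states $p_0=h,p_1,\dots,p_\ell=h$. Its itinerary carries the chains (2) of its transitions one after another. It starts at the depot and uses the visits to $S_{p_{i-1}}$, $E_{p_{i-1},a_i}$, $N_{p_i}$, and $W_{p_i}$ in the $i$th lap.

This itinerary covers every step. Each of its shipments turns around one corner only, so it is monotone in both coordinates and follows a shortest path. With the weights of the runs, these tight itineraries satisfy (1). By Lemma 2, the cost is $F$.

Conversely, decompose a solution of cost $F$ by Lemma 1. Each itinerary is tight, so its commodities form a closed walk from $W_1$. This walk is a concatenation of chains (2), because $E_{p,a}\to N_{p'}$ is a commodity only if $(p,a,p')\in H$. Each itinerary thus defines a run. The load of $E_{p,a}\to N_{p'}$ is $b_{(p,a,p')}$, so the weighted runs meet all demands exactly.

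It remains to show that all runs read the same word. Along a Manhattan shortest path, the first coordinate is monotone. During a chain with letter $a$, the first coordinate of the vehicle therefore rises weakly from $0$ to $s+a$ and then falls weakly to $0$. Hence, the transitions of a run correspond, in order, to the maximal parts of the route on which the first coordinate is positive. The letter is the maximum of that coordinate minus $s$. The word thus depends only on the route. □

Let $n_a$ be the total demand of the transitions with letter $a$, divided by $Q$. The word of any realization contains the letter $a$ exactly $n_a$ times. The chain (2) has length $4s+2a+2+p-p'$. Because $b$ is a circulation, the terms $p-p'$ cancel in the weighted sum, and
$$F=\sum_a n_a\,(4s+2a+2). \tag{3}$$
Here $4s+2a+2$ is the perimeter of the rectangle of lap $a$.

## 4. Complexity Results

We treat general networks in Section 4.1 and draw consequences for formulations in Section 4.2. Section 4.3 concerns fixed networks.

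### 4.1. PSPACE-Completeness

**Lemma 3.** *The PDPSL belongs to PSPACE.*

**Proof.** Because NPSPACE = PSPACE (Savitch 1970), a nondeterministic algorithm suffices. A route of cost at most $C$ has at most $C$ steps.

Under integer splitting, guess the solution one step at a time. Store only the current node, the cost so far, and the amounts waiting and on board.

Under fractional splitting, Carathéodory's theorem shows that $|K|+1$ itineraries suffice in (1). Guess the route and these itineraries one step at a time. Store the current node, the cost so far, the current commodity of each itinerary, and the counters $\nu_k(I_i)\le C$. At the end, test by linear programming whether (1) has a nonnegative solution $\lambda$. □

For the lower bound we use the theorem of Kozen (1977): *given deterministic finite automata $A_1,\dots,A_m$, it is PSPACE-complete to decide whether some word is accepted by all of them.* By the usual binary coding, we may take the alphabet to be $\{\mathtt a,\mathtt b\}$.

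The difficulty is that the demands must be fixed without knowing the accepted word. We resolve this by reading the word $Q$ times. All unknown counts then become multiples of $Q$, and whatever remains can be served by full truckloads.

**Lemma 4.** *Given $A_1,\dots,A_m$, each of which accepts some word, we can construct in polynomial time a pattern with three letters, capacity $Q=m$, and integer values $n_a$, such that the following holds.*

*(i) If the automata accept a common word, then the pattern has a realization with integer weights.*

*(ii) If the pattern has any realization, then the automata accept a common word.*

**Proof.** Make the state sets disjoint, and let $\sigma_j$ be the initial state of $A_j$. Delete every state that is not on a walk from an initial state to an accepting state. Keep the transitions between the remaining states. Add a root $h$, a letter $\#$, and the transitions
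$$(h,\mathtt a,\sigma_j),\quad (h,\mathtt b,\sigma_j)\quad (j=1,\dots,m),\qquad (p,\#,h)\quad (p\text{ accepting}).$$

Call the transitions $(h,\mathtt a,\sigma_j)$ *special*, and let $H'$ be the set of all others. The graph $H'$ is strongly connected. By summing one directed cycle through each transition, we obtain an integer circulation $g\ge1$ on $H'$.

Let $M$ be one plus the product of the numbers of states of the original automata. Define
$$b_e=\begin{cases}1,& e\text{ special},\\ QMg_e-1,& e=(h,\mathtt b,\sigma_j)\text{ for some }j,\\ QMg_e,&\text{otherwise.}\end{cases}$$
These demands are positive, form a circulation, and have polynomial length. Because $m=Q$, the total demand of each letter is a multiple of $Q$.

(i) A shortest common word $u$ visits no state of the product automaton twice, so $|u|\le M-2$. Let $\chi_j$ count the transitions of the run that reads $\mathtt b\,u\,\#$ through $A_j$. The vectors $\chi_j$ are circulations with disjoint supports and entries at most $M-1$. Hence
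$$g':=Mg-\sum_j\chi_j$$
is an integer circulation with $g'\ge1$ on $H'$. By Euler's theorem, some run $\pi$ uses each $e\in H'$ exactly $g'_e$ times. Let $u'$ be its word.

Take $Q$ runs of weight one, all reading
$$\mathtt a\,u\,\#\;(\mathtt b\,u\,\#)^{Q-1}\;u'.$$
Run $j$ passes $Q$ times through $A_j$ and then follows $\pi$. If the first letter were $\mathtt b$, the total use would be $Q\sum_j\chi_j+Qg'=QMg$. The first letter $\mathtt a$ moves one unit from each $(h,\mathtt b,\sigma_j)$ to $(h,\mathtt a,\sigma_j)$. The total use is therefore $b$.

(ii) A run is at $h$ only at the start and immediately after each letter $\#$. All runs are thus at $h$ at the same positions of the word. Whenever they leave $h$ with letter $\mathtt a$, the special transitions receive total weight $Q$. The total demand of these transitions is $m=Q$, so this happens exactly once. At that position, each $\sigma_j$ is entered by some run.

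Let $u$ be the part of the word from there up to, but not including, the next $\#$. A run that entered $\sigma_j$ follows $A_j$ on $u$. It then reads $\#$, which is possible only in an accepting state. Hence every $A_j$ accepts $u$. □

**Theorem 1.** *The PDPSL is PSPACE-complete. It remains so under each one of the following restrictions.*

*(i) The costs are Manhattan distances between points of $\{0,\dots,n\}^2$, and $Q\le n$.*

*(ii) The costs are Manhattan distances between points of $\mathbb Z^2$, and $q_k\le Q$ for all $k$.*

*(iii) The costs are symmetric and satisfy the triangle inequality strictly for all distinct triples.*

**Proof.** Membership is Lemma 3. If some automaton accepts no word, which is easy to test, the reduction outputs a fixed no-instance. Otherwise, Lemma 4 and Proposition 1 give an instance with a solution of cost at most $F$ exactly when the automata accept a common word. Its coordinates are at most $s+3\le n$, and $Q=m\le n$. This proves (i). By (3), $F$ is an integer.

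For (ii), we occupy most of a larger vehicle with one extra load, as in the example of Haddad et al. (2018). Let $D=\max_kq_k$ and $R=F+1$. Add the nodes $P=(-R,0)$ and $P'=(0,-R)$, and make $P$ the depot. Raise the capacity to $Q+D$. Add a commodity $P\to P'$ of load $D$ and a commodity $P'\to P$ of load $Q+D$. Every load now fits in the vehicle. We use the cost bound $F+4R$.

An old solution of cost $F$ gives a new one of cost $F+4R$: drive from $P$ to $(0,0)$, follow the old route, and return via $P'$.

Conversely, consider a new solution of cost at most $F+4R<6R$. Replace $P$ and $P'$ in its route by $(0,0)$. Because all old coordinates are nonnegative, this lowers the cost by exactly $R$ for each end of a step at $P$ or $P'$. There are therefore fewer than six such ends. Hence $P$ is visited only at the start and the end, and $P'$ exactly once.

It follows that the load $D$ is on board until $P'$, and that the load $Q+D$ fills the vehicle afterward. The old commodities are thus served within capacity $Q$. The replaced route is an old solution of cost at most $F$.

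For (iii), take the instance of (i) and use the costs $(F+1)c_{uv}+1$ for $u\neq v$. A route of old cost $F$ has at most $F$ steps, so its new cost is at most $F(F+2)$. A route of larger old cost has new cost above $(F+1)^2>F(F+2)$. □

The next example needs no complexity assumption. It shows that optimal solutions cannot always be assembled by repeating a small number of vehicle loads.

**Example 1.** Let $p_1,\dots,p_m$ be the first $m$ primes, and let $\Pi$ be their product. Let $A_j$ be the cycle with $p_j$ states that accepts the words of length $-1$ modulo $p_j$. The resulting instance has $O(m^2\log m)$ nodes and optimal cost $F$.

By the proof of Lemma 4, every optimal solution reads a common accepted word, which has length at least $\Pi-1$. Whenever the vehicle leaves the west side of the rectangle, it carries exactly the commodities $W_p\to S_p$ of the current states $p$. Every optimal solution therefore carries at least $\Pi\ge m!$ different sets of commodities.

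### 4.2. Consequences for Formulations

**Definition 3.** A *compact formulation* for a class of instances is a polynomial-time algorithm that turns each instance into a rational MILP with the same optimal value.

The variables may be binary, general integer, or continuous. They need not refer to arcs or to any other part of a route.

**Corollary 1.** *Unless NP = PSPACE, none of the three classes in Theorem 1 has a compact formulation.*

**Proof.** Feasibility of a rational MILP belongs to NP (see Conforti, Cornuéjols, and Zambelli 2014, chapter 4). Adding the constraint that the objective is at most $C$ would place the class in NP. □

One could instead select arc multiplicities in a master problem and test them separately, as is done with lazy constraints. This test already has the full difficulty.

**Theorem 2.** *Given an instance and a nonnegative integer in binary for every arc, it is PSPACE-hard to decide whether some solution traverses every arc exactly that many times. This holds under restriction (i) of Theorem 1.*

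**Proof.** Take the instance of Theorem 1(i). Prescribe the arc multiplicities obtained by driving each lap $a$ exactly $n_a$ times. If the automata accept a common word, then Proposition 1 gives a solution with these multiplicities. Conversely, by (3), any solution with these multiplicities costs at most $F$. □

### 4.3. A Fixed Network

We now fix the number of nodes. We first show that the problem then drops to NP.

**Lemma 5.** *For fixed $n$, the PDPSL belongs to NP.*

**Proof.** Let $K_0=K\cup\{\varnothing\}$ be the possible contents of a seat, and let $\kappa=|K_0|$, which is bounded by a constant. At node $v$, a seat may keep its content. It may also change from $k$ to $k'\ne k$, provided that $k=\varnothing$ or $d_k=v$, and that $k'=\varnothing$ or $o_{k'}=v$. A change to a commodity is a *pickup*.

Fix a route of cost at most $C$ that has a loading, so that $T\le C$. Form a network with layers $0,\dots,T+1$. The first and last layers contain only $\varnothing$, and the others are copies of $K_0$. The arcs of *level* $t$ join layer $t$ to layer $t+1$ and are the moves allowed at $v_t$. By Lemma 1, loadings are described by flows $\varphi$ of value $Q$ with total flow $q_k$ on the pickup arcs of each commodity $k$. Choose such a flow, integer if required, that maximizes the sum of its squared entries.

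Suppose that the support of $\varphi$ contains $\mu$ arc-disjoint undirected cycles. Orient each to obtain a circulation with entries in $\{0,\pm1\}$. For the sum of any subset of these cycles, each pickup total is an integer of absolute value at most $\kappa^2(T+1)$. If
$$2^\mu>\bigl(2\kappa^2(T+1)+1\bigr)^{|K|},$$
then two subsets have the same pickup totals. Their difference $\xi\neq0$ has entries in $\{0,\pm1\}$. Let $\varepsilon$ be the smallest positive entry of $\varphi$. Both flows $\varphi\pm\varepsilon\xi$ are feasible, and one has a larger sum of squares. This contradiction shows that $\mu=O(\log(C+1))$.

Call level $t$ *branching* if some vertex of layer $t$ has two outgoing arcs in the support. Consider the support within a block of consecutive levels, $\kappa$ of which are branching. At most $\kappa$ of its vertices have no outgoing arc, and at least $\kappa$ have two or more. It thus has at least as many arcs as vertices and contains an undirected cycle. Disjoint blocks give arc-disjoint cycles, so there are $O(\log(C+1))$ branching levels.

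Cut the network at the branching levels and at level $T$. In each remaining stretch, the flow is a sum of at most $\kappa$ weighted paths, one for each used vertex of its first layer. Pad these with empty seats of weight zero. Together with the route, the paths form a walk in a fixed graph on $V\times K_0^\kappa$.

The certificate gives the endpoints and arc multiplicities of each of these walks, and the nodes visited at the cut levels. Euler's criterion verifies that the walks exist. The multiplicities determine the cost and the number of pickups on every path. The path weights and the flows in the cut levels must then satisfy a linear system of polynomial size, which expresses flow conservation and the loads. We guess a solution under integer splitting and use linear programming under fractional splitting. □

Hardness on a fixed network comes from a product. An amount $\lambda$ that is carried on each of $x$ laps delivers $\lambda x$ in total, and the solution chooses both factors. We use the theorem of Manders and Adleman (1978): *given positive integers $\alpha,\beta,\gamma$ in binary, it is NP-complete to decide whether*
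$$\alpha x^2+\beta y=\gamma \tag{4}$$
*has a solution in nonnegative integers.*

**Theorem 3.** *There are 67 fixed points in the Manhattan plane and 86 fixed origin-destination pairs on which the PDPSL is NP-complete. The input consists only of the loads, the capacity, and the cost bound.*

**Proof.** Membership is Lemma 5. For hardness, let $\Lambda=\alpha\gamma+\alpha+\beta$ and $Q=\Lambda+1$. We construct a pattern with the nine letters $\mathtt a,\mathtt b,\mathtt c,\mathtt d,\delta_0,\dots,\delta_4$. It has two parts, which share only the root.

The *control part* has the following transitions, each with demand one:
$$h\xrightarrow{\delta_0}G_1\xrightarrow{\mathtt b}G_2\xrightarrow{\mathtt a}G_3\xrightarrow{\mathtt c}X,$$
$$X\xrightarrow{\mathtt d}G_4\xrightarrow{\mathtt b}G_5\xrightarrow{\mathtt c}G_6\xrightarrow{\mathtt d}G_7\xrightarrow{\delta_1}X,$$
$$X\xrightarrow{\delta_2}Y\xrightarrow{\delta_3}Y\xrightarrow{\delta_4}h.$$
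It also has the loops $(X,\mathtt a,X)$ and $(Y,\mathtt a,Y)$, each with demand $\gamma$. The *working part* has the states $Z_0,Z_1,Z_2$ and the transitions in Table 2.

**Table 2.** The Working Part

| Transitions | Demand of each |
|---|---|
| $(h,\delta_0,Z_0)$, $(Z_0,\delta_4,h)$ | $\Lambda$ |
| $(Z_0,\mathtt b,Z_1)$, $(Z_1,\mathtt c,Z_2)$, $(Z_2,\mathtt d,Z_0)$ | $\Lambda$ |
| $(Z_0,\delta_1,Z_1)$, $(Z_1,\delta_2,Z_0)$ | $\alpha$ |
| $(Z_0,\delta_2,Z_2)$, $(Z_2,\delta_3,Z_0)$ | $\beta$ |
| $(Z_1,\mathtt a,Z_1)$ | $\alpha\gamma$ |
| $(Z_2,\mathtt a,Z_2)$ | $\gamma$ |
| Loops at $Z_0$ with $\mathtt b$, $\mathtt c$, $\mathtt d$ | $\Lambda$ |
| Loops at $Z_0$ with $\delta_1$, $\delta_2$, $\delta_3$, respectively | $\Lambda-\alpha$, $\ \Lambda-\alpha-\beta$, $\ \Lambda-\beta$ |
| Loop at $Z_0$ with $\mathtt a$ | $\Lambda(2\gamma+1)-\alpha\gamma-\gamma$ |

The demands are positive and form a circulation. There are 13 states, 32 transitions, and 28 pairs of a state and an outgoing letter. The associated instance thus has $3\cdot13+28=67$ nodes and $13+28+32+13=86$ commodities. The nodes and the origin-destination pairs do not depend on $\alpha,\beta,\gamma$. By Proposition 1, it suffices to relate realizations to solutions of (4).

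Consider any realization. The letter $\delta_0$ occurs once and is the only letter that leaves $h$. Hence no run returns to $h$ before the end. The runs that enter the control part have total weight one, and they coincide because that part is deterministic. Their common walk uses each control transition as often as its demand prescribes. The word is therefore
$$\delta_0\;\mathtt{b\,a\,c}\;\mathtt a^{x}\;\mathtt{d\,b\,c\,d}\;\delta_1\;\mathtt a^{\gamma-x}\;\delta_2\;\mathtt a^{y}\;\delta_3\;\mathtt a^{\gamma-y}\;\delta_4 \tag{5}$$
for some integers $0\le x,y\le\gamma$.

Let $\lambda$ be the weight that moves to $Z_1$ at the first $\mathtt b$. It reads one $\mathtt a$ at $Z_1$, reads $\mathtt a^x$ at $Z_2$, and returns to $Z_0$. The block $\mathtt{b\,c\,d}$ that follows contains no $\mathtt a$ and ends with all working weight at $Z_0$.

Each $\delta_i$ occurs once, so the weights moved by these letters equal the demands. Exactly $\alpha$ is at $Z_1$ during $\mathtt a^{\gamma-x}$, and exactly $\beta$ is at $Z_2$ during $\mathtt a^y$. The two loops at $Z_1$ and $Z_2$ are used at no other time. Their demands give
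$$\lambda+\alpha(\gamma-x)=\alpha\gamma,\qquad \lambda x+\beta y=\gamma. \tag{6}$$
The first equation says that $\lambda=\alpha x$. The second is then (4).

Conversely, let $x,y$ solve (4), so that $x,y\le\gamma$. Use the word (5), with one control run and $\Lambda$ working runs, all of weight one. Send $\alpha x\le\Lambda$ working runs to $Z_1$ at the first $\mathtt b$, and $\Lambda-\alpha x$ at the second. Send $\alpha$ runs to $Z_1$ at $\delta_1$, and $\beta$ other runs to $Z_2$ at $\delta_2$.

Then (6) holds with $\lambda=\alpha x$, and every transition that is not a loop at $Z_0$ meets its demand. For each letter, the working demands sum to $\Lambda$ times its number of occurrences in (5). The loops at $Z_0$ therefore meet their demands as well. □

**Remark 2.** An MILP with a fixed number of integer variables is solvable in polynomial time (Lenstra 1983). Unless P = NP, this one network thus has no compact formulation with a bounded number of integer variables. In particular, one integer variable per arc is not enough, even with polynomially many continuous variables.

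## 5. A Compact Formulation with Stop Costs

In the Manhattan instances of Section 4, cargo rides through intermediate stops at no extra cost. We now show that charging for stops restores a compact formulation, provided that the charge is not too small.

**Definition 4.** An instance has *stop cost* $\eta>0$ if $c_{uv}=\hat c_{uv}+\eta$ for all $u\ne v$, where $\hat c$ is nonnegative and satisfies the triangle inequality. A shipment $(i,j)$ is *direct* if $j=i+1$ and *indirect* otherwise.

Let $a_k$ denote the arc $(o_k,d_k)$, and define
$$\Delta=\max_{u,v}c_{uv},\qquad \rho=\frac{(2|K|+n)\Delta}{\eta},\qquad U=3\Delta\sum_{k\in K}\Bigl\lceil \frac{q_k}{Q}\Bigr\rceil .$$
Serving each truckload by a round trip from the depot costs at most $U$. An optimal route therefore has at most $U$ steps.

### 5.1. Few Indirect Shipments

We first bound the volume of indirect traffic and then the number of indirect shipments.

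**Lemma 6.** *With stop cost $\eta$, every optimal solution satisfies $\sum_{(i,j)}f_{ij}(j-i-1)\le\rho Q$.*

**Proof.** Let $B$ be the minimum cost of a nonnegative circulation $x$ with $x_{a_k}\ge q_k/Q$ for all $k$. Adding each cycle $o_k,d_k,o_k$ once gives a circulation with $x_{a_k}\ge\lceil q_k/Q\rceil$. By flow integrality, there is an integer circulation with these lower bounds and cost at most $B+2|K|\Delta$. Add a Hamiltonian cycle and take an Euler tour. This tour can serve all commodities directly, so the optimal cost is at most $B+\rho\eta$.

Now decompose an optimal solution by Lemma 1. For each itinerary $I$, shortcut the route by replacing each of its shipments with a single arc. Shortcutting $(i,j)$ saves at least $\eta(j-i-1)$. The resulting closed walk uses $a_k$ at least $\nu_k(I)$ times. The weighted average of these walks is a circulation with $x_{a_k}\ge q_k/Q$, so it costs at least $B$. Hence
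$$B\le B+\rho\eta-\frac{\eta}{Q}\sum_{(i,j)}f_{ij}(j-i-1).\qquad\square$$

**Theorem 4.** *With stop cost $\eta$, every optimal route has a loading in which at most*
$$\mu^*:=\lceil4\rho+2|K|\rceil\cdot\lceil\log_2(U^3+1)\rceil$$
*indirect shipments have a positive amount.*

**Proof.** Fix an optimal route. For a vector $g\geq0$ of amounts on the indirect shipments, let $\ell_t$ be the total that covers step $t$. Let $\Gamma_k$ be the total of commodity $k$, and let $T_k$ be the set of steps along $a_k$. Only the steps in $T_k$ can carry direct shipments of $k$, and these sets are disjoint. Hence $g$ extends to a loading if and only if
$$\ell_t\le Q\ \text{ for all }t,\qquad 0\le q_k-\Gamma_k\le\sum_{t\in T_k}(Q-\ell_t)\ \text{ for all }k. \tag{7}$$
If $g$ is integer, the extension can be chosen integer. Among the vectors that satisfy (7), integer if required, choose $g$ with the largest sum of squares.

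An indirect shipment has $j-i\le2(j-i-1)$. By Lemma 6, $\sum_t\ell_t\le2\rho Q$. Call step $t$ *heavy* if $\ell_t>Q/2$. There are at most $4\rho$ heavy steps.

For each subset of the support of $g$, evaluate three kinds of linear function at its indicator vector: $\ell_t$ for each heavy step, $\Gamma_k$ for each $k$, and $\sum_{t\in T_k}\ell_t$ for each $k$. There are at most $U^2$ shipments and $U$ steps. This gives at most $4\rho+2|K|$ integers between $0$ and $U^3$.

If the support has more than $\mu^*$ elements, two subsets give the same values. Let $\xi\ne0$ be the difference of their indicator vectors, and let $\varepsilon$ be the smallest positive entry of $g$. Then $0\le g\pm\varepsilon\xi\le2g$. On a step that is not heavy, $\ell_t$ thus remains at most $Q$. All other quantities in (7) are unchanged. Both vectors $g\pm\varepsilon\xi$ are therefore feasible, and one has a larger sum of squares, a contradiction. □

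### 5.2. The Formulation

We cut the route into $L=2\mu^*+1$ stages, so that indirect shipments start and end only between stages. For each stage $l=1,\dots,L$, we use the following variables:

- $e_v^l\in\{0,1\}$ indicates that the stage ends at $v$, and $e^0$ indicates the depot.
- $x_a^l\in\{0,\dots,U\}$ is the number of traversals of arc $a$.
- $w_a^l\ge0$ is an auxiliary flow that ensures connectivity.
- $p_k^l,r_k^l\ge0$ are the amounts loaded at the start and unloaded at the end of the stage. They are integers under integer splitting.
- $z_k^l\ge0$ is the amount kept on board during the stage.
- $y^l\ge0$ is the capacity left for direct shipments.

We write $\delta^+(v)$ and $\delta^-(v)$ for the arcs that leave and enter $v$. The constraints below range over all stages, nodes, arcs, and commodities.

$$
\begin{aligned}
\min\quad&\sum_{l}\sum_a c_ax_a^l\\
\text{s.t.}\quad&\sum_ve_v^l=1,\qquad e_0^L=1, &&(8)\\
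&x^l(\delta^+(v))-x^l(\delta^-(v))=e_v^{l-1}-e_v^l, &&(9)\\
&w^l(\delta^-(v))-w^l(\delta^+(v))\ge x^l(\delta^+(v))-Ue_v^{l-1},\qquad w_a^l\le Ux_a^l, &&(10)\\
&p_k^l\le Qe_{o_k}^{l-1},\qquad r_k^l\le Qe_{d_k}^l, &&(11)\\
&z_k^l=\sum_{j\le l}p_k^j-\sum_{j<l}r_k^j,\qquad r_k^l\le z_k^l,\qquad r_k^L=z_k^L, &&(12)\\
&y^l+\sum_kz_k^l=Q, &&(13)\\
&\sum_l\bigl(p_k^l+y^lx_{a_k}^l\bigr)\ge q_k. &&(14)
\end{aligned}
$$

To linearize (14), write $x_{a_k}^l=\sum_j2^j\theta_{kj}^l$ with $\lfloor\log_2U\rfloor+1$ binary variables. Replace each product $y^l\theta_{kj}^l$ by a nonnegative variable that is at most $y^l$ and at most $Q\theta_{kj}^l$. We call the resulting model (MIP).

**Theorem 5.** *With stop cost $\eta$, the model (MIP) has the same optimal value as the PDPSL. It can be constructed in time polynomial in the input length and $\Delta/\eta$.*

**Proof.** The model has $O(Ln^2\log U)$ variables and constraints, and $L=O(n^2(\Delta/\eta)\log U)$. This proves the second claim.

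Take an optimal solution as in Theorem 4. Cut its route at both ends of every indirect shipment with a positive amount, and append empty stages if needed. The indirect shipments define $p,r,z,y$. For each step of a stage, send one unit of $w^l$ from the start of the stage to the tail of the step, along a simple path of used arcs. All constraints then hold.

Conversely, take a feasible solution of (MIP). In a given stage, consider the nodes that cannot be reached from its starting node by used arcs. No flow $w^l$ enters this set. Summing the first inequality of (10) over it shows that no used arc starts there. By (9) and Euler's theorem, $x^l$ is the arc vector of a walk between the indicated endpoints. By (8), these walks concatenate to a route.

By (11) and (12), the amounts $p$ and $r$ can be matched into shipments in first-in, first-out order. By (13), these leave capacity $y^l$ free on every step of stage $l$. Fill that capacity with direct shipments wherever possible. By (14), at least $q_k$ of each commodity is delivered. Reducing amounts where necessary gives a loading. □

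**Remark 3.** The instances constructed for Theorem 1(iii) have stop cost $\eta=1$. Unless NP = PSPACE, the polynomial dependence on $\Delta/\eta$ in Theorem 5 thus cannot be improved to a polynomial dependence on $\log(\Delta/\eta)$.

## 6. Discussion

When requests are listed one by one, pickup and delivery with multiple visits has a compact formulation. We have shown that the problem becomes PSPACE-complete when loads are given in binary and may be split. The same lower bound applies to any model that contains the PDPSL, such as the multivehicle model of Haddad et al. (2018). Fixing the network brings the problem back into NP, but does not make it tractable unless P = NP.

These results concern exact optimization in the worst case, and they rely on large loads. Adding a rational $\varepsilon>0$ to every arc cost raises the cost of each route by a factor of at most $1+\varepsilon$. After scaling to integers, Theorem 5 therefore gives every instance a $(1+\varepsilon)$-approximate formulation of size polynomial in the input length and $\Delta/\varepsilon$. We have not tested (MIP) numerically, and the bound on its number of stages is large.

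Our planar construction uses the many shortest paths of the Manhattan metric. A direction for future research is to determine the complexity for Euclidean distances and for tree networks. Another is to find the smallest number of nodes for which the problem is NP-hard.
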